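# Sensitivity analysis under tame convex constraints: the sharp number of fractional powers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bonnans, Cominetti and Shapiro obtained the second order term of the optimal value of $\operatorname{Min}\{f(x,td):G(x,td)\in K\}$ from parabolic paths and constant multipliers, when $K$ is second order regular. We determine what must be added when this hypothesis is dropped.

Let $x\in\mathbb R^n$, let the data be $C^2$, and let $K\subset\mathbb R^m$, $m\ge2$, be closed, convex and definable in a polynomially bounded o-minimal structure (for instance, semialgebraic). Assume the directional constraint qualification, a Lagrange multiplier, a nonzero objective gradient, and a Lipschitz stable $o(t^2)$-optimal trajectory. Then the second order coefficient is an infimum over parabolas corrected by at most $\nu=\min(n-1,m-2)$ powers $t^a$, $1<a<2$. If finite, it is attained with at most $2\nu$ such powers. It also has a dual expression whose multipliers carry at most $m-\varrho$ fractional powers, where $\varrho$ is the rank of the constraint linearized in $(x,t)$. The three bounds are best possible (the last one for $\varrho\ge2$), and polynomial boundedness cannot be omitted.

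For arbitrary closed convex sets, the exact condition under which parabolas give the correct finite value in each direction is second order regularity if $m\le3$, and is strictly weaker if $m\ge4$.

**Key-words:** Sensitivity analysis, optimal value function, second order regularity, parabolic regularity, semialgebraic convex sets, metric projection.

## 1 Introduction

We study the problems

$$(P_u)\qquad \operatorname*{Min}_{x\in\mathbb R^n} f(x,u)\quad\text{subject to}\quad G(x,u)\in K$$

along a ray $u=td$, $t\downarrow0$, where $K\subset\mathbb R^m$ is closed and convex. Bonnans and Cominetti [2] bounded the optimal value $v(td)$ from above by testing feasible parabolas. Bonnans, Cominetti and Shapiro [3] proved that this bound is exact to second order if $K$ is second order regular. The curvature of $K$ then enters through a single "sigma term", which is a function of a tangent direction and a multiplier. Their hypothesis covers semi-definite programming, but fails for some very simple sets.

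EXAMPLE. Consider

$$\operatorname*{Min}_{\eta,\ s\ge0}\ s\quad\text{s.t.}\quad |u|^{3/2}+|u|^{7/4}\le\eta\le s^{3/4}.$$

Slater's condition holds, the solution is Lipschitz stable, and $v(t)=t^2+o(t^2)$. No feasible parabola has cost $O(t^2)$. With one fractional power, $\eta=(1+\varepsilon)t^{3/2}$, the coefficient of $t^2$ can be approached. Two fractional powers are needed to reach it.

For semialgebraic $K$, curve selection provides good paths with finitely many fractional powers, but their number depends on the degrees describing $K$. For instance, under the convex constraint $\varphi(|u|)\le\eta\le\varphi(\sqrt s)$, with $\varphi$ any finite sum of powers in $(1,2)$, the solution is $\eta=\varphi(t)$, and every truncation of it is infeasible.

Our main result is that convexity gives bounds depending only on dimensions, and that these bounds are sharp. With the assumptions and notation of the abstract, Theorems 4.1, 4.2, 5.1 and 5.2 give the following worst case counts.

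| Purpose | Fractional powers needed |
|---|---|
| Approaching the second order coefficient by feasible paths | $\nu$ |
| Attaining it, when it is finite | $2\nu$ |
| Approaching it from below by multipliers, for $\varrho\ge2$ | $m-\varrho$ |

The upper bounds come from averaging a path over nearby times, with weights chosen to cancel all unwanted terms at once. Theorem 5.1 also shows that no function of a tangent direction and one multiplier can replace the sigma term, even if all second order tangent sets at the point are nonempty.

The closest later work is that of Mohammadi, Mordukhovich and Sarabi [13]. They extend the second order calculus to parabolically derivable and parabolically regular sets, where no fractional power is needed. They note, referring to an example in [4], that parabolic regularity alone does not imply second order regularity. Theorem 6.1 finds the dimension in which the two notions separate when derivability is also required.

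Without regularity, Ioffe [8] and Penot [14] describe second order behavior by limits over general sequences, which involve $K$ and $DG$ jointly. Lower estimates with constant multipliers follow from second subderivatives [1, 16]. Drusvyatskiy, Ioffe and Lewis [7] show that parabolas suffice for generic perturbations of semialgebraic problems, whereas our base point is prescribed. Arcs realizing parabolic tangent vectors of semialgebraic sets are studied by Le [10]. A dimension bound in a related spirit, on the number of directions needed to approach feasibility in a weakly infeasible semi-definite program, is due to Lourenço, Muramatsu and Tsuchiya [11].

## 2 Preliminaries

### 2.1 Basic notation

The parameter $u$ lies in a normed space, $f$ and $G$ are $C^2$, and $m\ge2$. We fix a direction $d$ and a feasible point $x_0$ of $(P_0)$, and put

$$y_0=G(x_0,0),\quad M=D_xG(x_0,0),\quad b=D_uG(x_0,0)d,\quad c=\nabla_xf(x_0,0),$$

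$$\varrho=\dim(\operatorname{Im}M+\mathbb Rb),\qquad \nu=\min(n-1,m-2).$$

We write $T_K$ and $N_K$ for the tangent and normal cones, $\sigma(\cdot,T)$ for the support function of $T$, and $S(\cdot)$ for the solution set of a problem. The set of Lagrange multipliers is $\Lambda=\{\lambda\in N_K(y_0):M^*\lambda=-c\}$.

### 2.2 First order analysis

**Throughout, we assume that $\Lambda\neq\emptyset$ and that**

$$(DCQ)\qquad 0\in\operatorname{int}\,(y_0+\operatorname{Im}M+\mathbb R_+b-K).$$

The same condition without $\mathbb R_+b$ is Robinson's condition $(CQ)$. By convex duality [3, Theorem 2.1], the problems

$$(PL_d)\quad \operatorname*{Min}_h\ Df(x_0,0)(h,d)\ \text{ s.t. } Mh+b\in T_K(y_0),$$

$$(DL_d)\quad \operatorname*{Max}_{\lambda\in\Lambda}\ D_uf(x_0,0)d+\langle\lambda,b\rangle$$

have the same finite value $v'$, and $S(DL_d)\ne\emptyset$. Given $h\in S(PL_d)$, we write

$$z=Mh+b,\qquad p=D^2f(x_0,0)((h,d),(h,d)),\qquad q=D^2G(x_0,0)((h,d),(h,d)).$$

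Subtracting the two objectives shows that

$$S(DL_d)=\{\lambda\in\Lambda:\langle\lambda,z\rangle=0\}.\tag{2.1}$$

Let $Q(x,t)=2t^{-2}[f(x,td)-f(x_0,0)-tv']$. For $x=x_0+th+\xi$ with $\xi=o(t)$, Taylor's formula gives

$$Q(x,t)=p+2t^{-2}\langle c,\xi\rangle+o(1),\qquad G(x,td)=y_0+tz+M\xi+\tfrac12t^2q+o(t^2).\tag{2.2}$$

We need a variant of the feasibility restoration results of [2] that keeps track of the form of the correction.

**Lemma 2.1.** *There are $\bar h\in\mathbb R^n$, a linear map $R$ and $C>0$ with the following property. Let $x(t)=x_0+th+o(t)$, $y(t)\in K$, and $E(t):=G(x(t),td)-y(t)=o(t)$. Then, for small $t$, $(P_{td})$ has a feasible point*

$$x(t)+C|E(t)|(\bar h-h)-RE(t)+o(|E(t)|).$$

**Proof.** Let $Y_0=\operatorname{span}(K-y_0)$. The calculus of relative interiors, applied to $(DCQ)$, gives $\theta>0$ and $\bar z=M\bar h+b$ with $y_0+\theta\bar z\in\operatorname{ri}K$. Hence, for some $\rho_0>0$,

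$$y_0+t(\bar z+\zeta)\in K\qquad(0\le t\le\theta,\ \zeta\in Y_0,\ |\zeta|\le2\rho_0).\tag{2.3}$$

Moreover $b\in\operatorname{Im}M+Y_0$, so $(DCQ)$ gives $\operatorname{Im}M+Y_0=\mathbb R^m$. Choose $R$ such that $I-MR$ has range in $Y_0$, and $C>\|I-MR\|/\rho_0$.

We may suppose $E=E(t)\ne0$. Put $\beta=C|E|$, $\tau=\beta/t$ and $x'=x(t)+\beta(\bar h-h)-RE$. Since $y(t)=y_0+t(Mh+b)+o(t)$,

$$G(x',td)=(1-\tau)y(t)+\tau\big[y_0+t(\bar z+\zeta)\big],\qquad \zeta=\beta^{-1}(I-MR)E+o(1).$$

The component of $G(x,td)-y_0$ orthogonal to $Y_0$ is a submersion in $x$ near $(x_0,0)$, and is $o(\beta)$ at $x'$. A change of $x'$ by $o(\beta)$ makes it zero. The last display remains valid, now with $\zeta\in Y_0$. Feasibility follows from (2.3) and convexity. ∎

### 2.3 Second order tangent sets

For $z\in T_K(y_0)$, let

$$T^2=T_K^2(y_0,z)=\{w:\operatorname{dist}(y_0+tz+\tfrac12t^2w,K)=o(t^2)\}.$$

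This set is closed and convex. With $N=N_K(y_0)\cap z^\perp$ and $N^\circ$ its polar, it satisfies [4, 5]

$$T^2+N^\circ\subset T^2\subset N^\circ.\tag{2.4}$$

Following [3], $K$ is *second order regular* at $y_0$ in the direction $z$ if $\operatorname{dist}(w_j,T^2)\to0$ whenever

$$y_0+t_jz+\tfrac12t_j^2w_j\in K,\qquad t_j\downarrow0,\qquad t_jw_j\to0.\tag{2.5}$$

We shall use the duality result stated in [3, Section 4]: if $h\in S(PL_d)$ and $T^2\neq\emptyset$, then

$$\inf\{p+\langle c,w\rangle:Mw+q\in T^2\}=\sup_{\lambda\in S(DL_d)}\{p+\langle\lambda,q\rangle-\sigma(\lambda,T^2)\}\in\mathbb R.\tag{2.6}$$

### 2.4 Tame sets

We call $K$ *tame* if it is definable in a polynomially bounded o-minimal expansion of the real field. Semialgebraic sets, globally subanalytic sets and power cones are tame. We use the following facts about such a structure [6].

* **(T1)** Sets given by first order formulas in definable sets are definable. A definable family of nonempty sets has a definable selection.
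* **(T2)** Let $\Phi(\pi,t)$ be a definable real function. There is a finite set of exponents such that, for each $\pi$, either $\Phi(\pi,t)=0$ for small $t>0$, or $\Phi(\pi,t)=Ct^a(1+O(t^\gamma))$ with $a$ in this set and some $C\ne0$, $\gamma>0$ depending on $\pi$. In the semialgebraic case the exponents are rational.

**Lemma 2.2.** *A definable curve $\zeta(t)$ in a Euclidean space $F$ can be written, for small $t>0$, as $\sum_{i=1}^l\varphi_i(t)e_i$. Here $l\le\dim F$, $e_i\in F$, each $\varphi_i$ is a linear functional of $\zeta$, and $\varphi_i(t)=t^{a_i}(1+O(t^\gamma))$ with distinct $a_i$ and $\gamma>0$.*

**Proof.** The germs $\langle\theta,\zeta(\cdot)\rangle$ form a space of dimension at most $\dim F$. Germs with distinct leading exponents are independent, so at most $\dim F$ exponents occur. Choose a germ with leading coefficient 1 for each of them. These germs span the space, since subtracting a suitable multiple of one of them from a nonzero germ raises its exponent or annihilates it. Expand the coordinates of $\zeta$ in this basis. ∎

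## 3 Upper and lower estimates with fractional powers

In this section $K$ need not be tame. For $h\in S(PL_d)$, the quantity to be computed is

$$V(h)=\liminf\big\{Q(x,t):\ t\downarrow0,\ (x-x_0)/t\to h,\ G(x,td)\in K\big\}.$$

A *path with $k$ fractional powers* has the form

$$x(t)=x_0+th+\sum_{i=1}^kt^{a_i}w_i+\tfrac12t^2w+o(t^2),\qquad 1<a_i<2,\tag{3.1}$$

where zero coefficients are allowed. Its *cost* is $\lim_{t\downarrow 0} Q(x(t),t)$, which may be infinite. Let $\overline V_k(h)$ be the infimum of the costs of the paths (3.1) that are feasible for all small $t$. By Lemma 2.1, $\overline V_0(h)$ is the left side of (2.6), which is the upper estimate used in [3].

A *multiplier with $r$ fractional powers* has the form

$$\lambda(t)=\lambda+\sum_{j=1}^rt^{\beta_j}\lambda_j,\qquad \lambda\in S(DL_d),\quad\lambda_j\in\ker M^*,\quad0<\beta_j<1.\tag{3.2}$$

We associate with it the curvature term

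$$\kappa(z;\lambda(\cdot))=\liminf\big\{2t^{-2}\langle\lambda(t),y_0+tz-y\rangle:\ t\downarrow0,\ y\in K,\ (y-y_0)/t\to z\big\}.$$

This term depends only on $K$, $y_0$, $z$ and $\lambda(\cdot)$. For a constant $\lambda\in N_K(y_0)\cap z^\perp$, it is the second subderivative of the indicator of $K$ [16], and

$$0\le\kappa(z;\lambda)\le-\sigma(\lambda,T^2).\tag{3.3}$$

Define

$$\underline V_r(h)=\sup\{p+\langle\lambda,q\rangle+\kappa(z;\lambda(\cdot)):\ \lambda(\cdot)\text{ as in (3.2)}\}.$$

Here $p+\langle\lambda,q\rangle$ is the Hessian of the Lagrangian in the direction $(h,d)$.

**Proposition 3.1.** *For all $k,r\ge0$, one has $-\infty<\underline V_r(h)\le V(h)\le\overline V_k(h)$. If $z=0$, all three are equal and finite.*

**Proof.** The first inequality follows from (3.3), and the last from the definitions. Since $M^*\lambda(t)=-c$, (2.2) gives

$$Q(x,t)=p+\langle\lambda,q\rangle+2t^{-2}\langle\lambda(t),y_0+tz-G(x,td)\rangle+o(1),$$

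which proves the middle one. If $z=0$, then $T^2=T_K(y_0)$ and the sigma term vanishes. So (2.6) and (3.3) give $\underline V_0(h)=\overline V_0(h)\in\mathbb R$. ∎

The next lemma reduces the number of powers on both sides. It rests on the classical fact that power functions form a Chebyshev system [9].

**Lemma 3.1.** *Let $\varphi_i(t)=t^{a_i}(1+O(t^\gamma))$, $i=1,\dots,l$, with distinct $a_i>0$ and $\gamma>0$. Let $s_0,\dots,s_l>0$ be distinct, let $\mu_0,\dots,\mu_l>0$ have sum 1, and put $\chi(a)=\sum_j\mu_js_j^a$. For each $\delta\in[0,\gamma)$ there are positive weights $\mu_j(t)\to\mu_j$, with sum 1, such that for small $t$ and all $i$,*

$$(1-t^\delta)\varphi_i(t)+t^\delta\sum_j\mu_j(t)\varphi_i(s_jt)=t^{a_i}+(\chi(a_i)-1)\,t^{a_i+\delta}.\tag{3.4}$$

*For $\delta=0$ this reads $\sum_j\mu_j(t)\varphi_i(s_jt)=\chi(a_i)t^{a_i}$.*

**Proof.** The conditions form the square linear system

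$$\sum_j\mu_j(t)=1,\qquad \sum_j\mu_j(t)\frac{\varphi_i(s_jt)}{t^{a_i}}=\chi(a_i)-(t^{-\delta}-1)\Big(\frac{\varphi_i(t)}{t^{a_i}}-1\Big).$$

Its right side tends to $(1,\chi(a_1),\dots,\chi(a_l))$. Its matrix tends to $(s_j^{a})$, with $a\in\{0,a_1,\dots,a_l\}$. This matrix is invertible, because a nontrivial combination of $l+1$ distinct powers has at most $l$ positive zeros. The solution therefore tends to $(\mu_j)$, and is positive for small $t$. ∎

## 4 Second order expansions under tame constraints

If $c=0$, corrections of order $o(t)$ do not affect $Q$ in (2.2), and no curvature term arises. We leave that case aside.

**Theorem 4.1.** *Suppose that $K$ is tame, that $(DCQ)$ holds, that $\Lambda\ne\emptyset$ and that $c\ne0$. Let $h\in S(PL_d)$.*

*(i) With $k=\max(\varrho-2,0)\le\nu$ and $r=m-\varrho$,*

$$\underline V_r(h)=V(h)=\overline V_k(h).$$

*This remains true if the exponents in (3.1) and (3.2) are restricted to a suitable finite set depending only on $K$. They can be taken rational if $K$ is semialgebraic.*

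*(ii) If $V(h)$ is finite, it is the cost of a feasible path (3.1) with at most $2\nu$ fractional powers.*

**Proof.** Fix $\lambda\in S(DL_d)$. For $W\in\mathbb R$, consider

$$H=\{M\xi:\langle c,\xi\rangle\le W\}=\{\eta\in\operatorname{Im}M:-\langle\lambda,\eta\rangle\le W\}.$$

Since $c\neq0$, this is a closed half-space of $\operatorname{Im}M$. Put $w_t(y)=2t^{-2}(y-y_0-tz)$ and

$$\Delta(t)=\min_{y\in K}\Big\{\frac{|y-y_0-tz|}{t}+\operatorname{dist}(w_t(y)-q,H)\Big\}.$$

The minimum is attained, and $\Delta$ is definable. Thus $\Delta(t)$ has a limit in $[0,\infty]$ as $t\downarrow0$. We construct paths if this limit is zero, and multipliers otherwise.

*Step 1: the case $\Delta(t)\to0$.* Select a minimizer $y(t)$ definably, and let $\eta(t)$ be the projection of $w_t(y(t))-q$ onto $H$. Then

$$y(t)=y_0+tz+\tfrac12t^2(q+\eta(t))+o(t^2),\qquad t\eta(t)\to0.$$

We have $\langle\lambda,\eta(t)\rangle\ge-W$. From $\langle\lambda,y(t)-y_0\rangle\le0$ and (2.1), we also have $\langle\lambda,\eta(t)\rangle\le-\langle\lambda,q\rangle+o(1)$. So this definable function has a finite limit.

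Let $L=\operatorname{Im}M\cap\lambda^\perp$, a hyperplane of $\operatorname{Im}M$, and let $L'$ be a complement of $L\cap\mathbb Rz$ in $L$. If $z\in\operatorname{Im}M$, then $\operatorname{rank}M=\varrho$ and $z\in L$. Otherwise $\operatorname{rank}M=\varrho-1$. Hence

$$\dim L'=\varrho-2\ \text{ if }z\ne0,\qquad \dim L'=\varrho-1\ \text{ if }z=0.\tag{4.1}$$

Split $\frac12t^2\eta(t)$ along $L\cap\mathbb Rz$, $L'$ and a line complementary to $L$ in $\operatorname{Im}M$. Apply Lemma 2.2 to the $L'$ component, and collect all terms of order at least 2. This gives

$$y(t)=y_0+\varphi_0(t)z+\sum_{i=1}^l\varphi_i(t)e_i+\tfrac12t^2(q+\eta_0)+o(t^2),\tag{4.2}$$

where $l\le\dim L'$, $e_i\in L'$ and $\eta_0\in H$. Moreover $\varphi_i(t)=t^{a_i}(1+O(t^\gamma))$, with $1=a_0<a_1<\dots<a_l<2$.

Apply Lemma 3.1 to $\varphi_0,\dots,\varphi_l$, with nodes close to 1 and weights such that $\chi(1)=1$. Take $\delta\in[0,\gamma)$ with $a_l+\delta<2$. The point

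$$\tilde y(t)=(1-t^\delta)y(t)+t^\delta\sum_j\mu_j(t)y(s_jt)$$

belongs to $K$ by convexity. Writing $\psi_i(t)$ for the right side of (3.4), we have $\psi_0(t)=t$ and

$$\tilde y(t)=y_0+tz+\sum_{i=1}^l\psi_i(t)e_i+\tfrac12\theta t^2(q+\eta_0)+o(t^2),$$

where $\theta=\chi(2)$ if $\delta=0$, and $\theta=1$ if $\delta>0$.

Choose $w_i$ and $w$ with $Mw_i=e_i$ and $Mw=\eta_0$. Then $\langle c,w_i\rangle=0$ and $\langle c,w\rangle\le W$. By (2.2), the path

$$x(t)=x_0+th+\sum_{i=1}^l\psi_i(t)w_i+\tfrac12t^2w$$

has cost at most $p+W$, and

$$G(x(t),td)-\tilde y(t)=\tfrac12(1-\theta)t^2(q+\eta_0)+o(t^2).$$

Lemma 2.1 makes this path feasible by changing $w$ by $O(|1-\theta|)$ and adding a term $o(t^2)$. There are two consequences.

* Take $\delta=0$ and let the nodes tend to 1. Each $\psi_i$ is a single power and $\theta\to1$. Hence $\overline V_l(h)\le p+W$.
* Take $\delta>0$. We get a feasible path with at most $2l$ fractional powers and cost at most $p+W$.

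*Step 2: the case $\Delta(t)\ge2\rho>0$ for small $t$.* For small $t$, the set

$$A_t=\{w_t(y):y\in K,\ |y-y_0-tz|\le\rho t\}$$

is nonempty, compact, convex and disjoint from $q+H$. Select definably a unit vector $\ell(t)$ with $\sup\langle\ell(t),A_t\rangle\le\inf\langle\ell(t),q+H\rangle$. Finiteness of the infimum forces $M^*\ell(t)=-\alpha(t)c$ with $\alpha(t)\ge0$. Thus

$$-\langle\ell(t),w\rangle\ge\alpha(t)W-\langle\ell(t),q\rangle\qquad(w\in A_t).\tag{4.3}$$

The functions $\ell$ and $\alpha$ are bounded and definable, so they have limits $\ell_0$ and $\alpha_0$.

Let $z'\in T_K(y_0)$ with $|z'-z|<\rho$. Applying (4.3) to points $y_0+tz'+o(t)$ of $K$ gives $\langle\ell_0,z'-z\rangle\le0$. So $z$ maximizes $\ell_0$ on the convex cone $T_K(y_0)$, that is, $\ell_0\in N_K(y_0)\cap z^\perp$. If $\alpha_0=0$, then $\ell_0$ is also orthogonal to $\operatorname{Im}M$ and to $b$, which contradicts $(DCQ)$. Hence $\alpha_0>0$.

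Put $\hat\lambda(t)=\ell(t)/\alpha(t)$. By (2.1), its limit $\hat\lambda_0$ lies in $S(DL_d)$, and $\hat\lambda(t)-\hat\lambda_0\in\ker M^*$. Set

$$B=W-\langle\hat\lambda_0,q\rangle,\qquad g(t)=\langle\hat\lambda(t),z\rangle.$$

Consider any sequence of pairs $(t,y)$ with $t\downarrow0$, $y\in K$ and $(y-y_0)/t\to z$. If $s>0$ is fixed and $|s-1||z|<\rho s$, then eventually $w_{st}(y)\in A_{st}$. Inequality (4.3) at time $st$ gives

$$\langle\hat\lambda(st),y_0+tz-y\rangle\ge(1-s)\,t\,g(st)+\tfrac12s^2t^2B+o(t^2).\tag{4.4}$$

The space $F=\ker M^*\cap z^\perp$ has dimension $m-\varrho=r$. Write $\hat\lambda(t)=\hat\lambda_0+g(t)e+\zeta(t)$ with $\zeta(t)\in F$. Here $e\in\ker M^*$ satisfies $\langle e,z\rangle=1$; if no such vector exists, then $g=0$ and we take $e=0$. By Lemma 2.2, $\zeta(t)=\sum_i\varphi_i(t)\lambda_i$, with at most $r$ terms and distinct leading exponents $\beta_i>0$.

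Apply Lemma 3.1 to these functions, with $\delta=0$. The sign of $g$ is constant for small $t$. Choose all the nodes $s_j\neq1$ close to 1, and on the side where $(1-s_j)g\ge0$. Define

$$\lambda(t)=\hat\lambda_0+\sum_{\beta_i<1}\chi(\beta_i)t^{\beta_i}\lambda_i.$$

This is a multiplier of the form (3.2), and

$$\lambda(t)=\sum_j\mu_j(t)\hat\lambda(s_jt)+O(t+|g(t)|).$$

By (T2), $\sum_j\mu_j(t)(1-s_j)g(s_jt)\ge c_0|g(t)|$ for some $c_0>0$. Averaging (4.4) and using $y_0+tz-y=o(t)$, we obtain

$$\langle\lambda(t),y_0+tz-y\rangle\ge c_0t|g(t)|+\tfrac12\chi(2)t^2B+o\big(t^2+t|g(t)|\big).$$

Therefore $\kappa(z;\lambda(\cdot))\ge\chi(2)B$. Letting the nodes tend to 1 gives $\underline V_r(h)\ge p+W$.

*Step 3: proof of (i).* The case $z=0$ is in Proposition 3.1. If $z\ne0$, Steps 1 and 2 and (4.1) show that, for every $W$, either $\overline V_k(h)\le p+W$ or $\underline V_r(h)\ge p+W$. So no real number lies strictly between the two estimates, and they coincide. Also $k\le\nu$, because $\varrho\le\min(n+1,m)$.

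The selections above depend on the data only through $y_0,z,q,\lambda,W,\rho$ and the orthogonal projector onto $\operatorname{Im}M$. By (T1), they can be made definably in these parameters. The exponents used are leading exponents of affine functionals of $t^2\eta(t)$ or of $\hat\lambda(t)$. By (T2), they belong to a finite set depending only on $K$.

*Step 4: proof of (ii).* Take $W=V(h)-p$. By (2.2), $\Delta$ tends to zero along any sequence realizing $V(h)$. So Step 1 applies, and gives a feasible path of cost $V(h)$ with at most $2\dim L'$ fractional powers.

By (4.1), $\dim L'\le\nu$ unless $z=0$ and $M$ is onto. In that remaining case, choose $w$ with $Mw=-q$. Lemma 2.1, with $y(t)=y_0$, gives a feasible path with no fractional power and cost $p+\langle\lambda,q\rangle\le\underline V_0(h)\le V(h)$. ∎

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, let $x_0$ be optimal for $(P_0)$. Suppose that $(P_{td})$ has an $o(t^2)$-optimal trajectory $\bar x(t)=x_0+O(t)$. Then the limit*

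$$v''=\lim_{t\downarrow0}\frac{v(td)-v(0)-tv'}{t^2/2}$$

*exists in $(-\infty,+\infty]$, and*

$$v''=\min_{h\in S(PL_d)}\overline V_\nu(h)=\min_{h\in S(PL_d)}\underline V_{m-\varrho}(h).\tag{4.5}$$

*For every $o(t^2)$-optimal trajectory $x(t)$, the accumulation points of $(x(t)-x_0)/t$ are minimizers in (4.5). If $v''$ is finite, each minimizer $h$ is the initial direction of an $o(t^2)$-optimal trajectory with at most $2\nu$ fractional powers.*

**Proof.** By Theorem 4.1, the upper limit of the quotient is at most $\overline V_\nu(h)=V(h)$ for every $h\in S(PL_d)$.

Let $x(t)$ be $o(t^2)$-optimal, and suppose $(x(t_j)-x_0)/t_j\to h$. Then $h\in S(PL_d)$ by [3, Theorem 2.1], and the lower limit of the quotient along $t_j$ is at least $V(h)$. For $x=\bar x$, every sequence $t_j\downarrow0$ has a subsequence of this kind. This proves the existence of $v''$, formula (4.5), and the assertion on accumulation points. The last assertion follows from Theorem 4.1(ii). ∎

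## 5 Lower bounds on the number of powers

We first show that the bounds $\varrho-2$ and $m-\varrho$ are sharp simultaneously. One set serves for all ranks $2\le\varrho\le m$.

**Theorem 5.1.** *Let $m\ge3$, and let $1<a_1<\dots<a_{m-2}<2$ be rational. There are $\varepsilon>0$ and a closed convex semialgebraic set $K\subset\mathbb R^m$, with $0\in K$ and $T_K^2(0,z)\ne\emptyset$ for every $z\in T_K(0)$, having the following property.*

*For each $k\in\{0,\dots,m-2\}$ there is a problem with constraint set $K$, $y_0=0$ and $\varrho=k+2$ that satisfies the assumptions of Theorem 4.2. It has a linear constraint mapping satisfying $(CQ)$, a strongly convex quadratic objective, a unique multiplier, and a finite coefficient $v''_k$. Moreover:*

*(i) Every feasible path (3.1) that omits one of the exponents $a_1,\dots,a_k$ has cost at least $v_k''+\varepsilon$.*

*(ii) If only multipliers (3.2) that omit at least one of $2-a_{k+1},\dots,2-a_{m-2}$ are allowed, the dual expression in (4.5) has infimum at most $v_k''-\varepsilon$.*

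*(iii) No function $\Gamma(z,\lambda)$ satisfies $v_k''=\inf_{h\in S(PL_d)}\sup_{\lambda\in S(DL_d)}\{p+\langle\lambda,q\rangle+\Gamma(z,\lambda)\}$ for two different values of $k$.*

**Proof.** *The set.* Put $\omega_i=1/(2-a_i)>1$. For $(\xi,\eta)\in\mathbb R^2$, define

$$\gamma_i(\xi,\eta)=\sup_{\mu\in\mathbb R}\{\mu\eta-|\mu|^{\omega_i}\xi\},\qquad \psi_i(\xi,\eta)=\sup_{\mu\ge0}\{\mu\eta+\mu^{\omega_i}\xi-\mu^{2\omega_i}\},$$

and $g_i=\max(\gamma_i,\psi_i)$. These functions are closed, convex and semialgebraic. The function $\gamma_i$ is nonnegative and sublinear, and it vanishes exactly when $\xi\ge0$ and $\eta=0$. Since $2\mu^{\omega_i}\xi-\mu^{2\omega_i}\le\xi^2$, we have $\gamma_i\le g_i\le\gamma_i+\xi^2$.

In coordinates $(\xi,\eta_1,\dots,\eta_{m-2},s)$, let

$$K=\Big\{s\ge\sum_ig_i(\xi,\eta_i)\Big\},\qquad C=\Big\{s\ge\sum_i\gamma_i(\xi,\eta_i)\Big\}.$$

Then $K\subset C$. If $z\in C$ has first coordinate $\xi$, then $tz+(m-2)t^2\xi^2e_s\in K$ for $t\geq0$. Hence $T_K(0)=C$, and all second order tangent sets at $0$ are nonempty.

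Substituting $\mu=\xi^{1/\omega_i}\mu'$ shows that, for $\xi>0$,

$$g_i(\xi,\eta)=\xi^2F_i(\eta/\xi^{a_i}),\qquad F_i=g_i(1,\cdot).\tag{5.1}$$

The function $F_i$ is finite, continuous and coercive, and $F_i(0)=1/4$. For small $\tau<0$, both $\gamma_i(1,\tau)$ and $\psi_i(1,\tau)$ are less than $1/4$. Thus $\theta_i:=\min F_i$ lies in $[0,1/4)$. Let $\tau_i$ be a minimizer, and put $\varepsilon_0=\min_i(1/4-\theta_i)$.

*The problems.* Take $x=(\xi,\eta_1,\dots,\eta_k,s)$, $d=1$, and

$$G(x,u)=(\xi,\eta_1,\dots,\eta_k,0,\dots,0,s),\qquad f(x,u)=\tfrac12|x-ue_\xi+e_s|^2.$$

This is a metric projection problem, so its solution is Lipschitz in $u$. We have $x_0=0$, $c=e_s$, $b=0$ and $v'=0$. The range of $G$ contains the interior point $(1,0,\dots,0,m)$ of $K$, so $(CQ)$ holds.

A multiplier has the form $-e_s+\sum_{j>k}\mu_je_{\eta_j}$ and belongs to $C^\circ$. Since $\gamma_j(1,\eta)=o(|\eta|)$ at $0$, all $\mu_j$ vanish. Furthermore, $S(PL_d)=\{\alpha e_\xi:\alpha\ge0\}$, with $z=\alpha e_\xi$, $p=(\alpha-1)^2$ and $q=0$.

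If $x/t\to\alpha e_\xi$, then $Q(x,t)=(\alpha-1)^2+2s/t^2+o(1)$. By (5.1),

$$V(\alpha e_\xi)=(\alpha-1)^2+2\alpha^2\Theta_k,\qquad \Theta_k=\sum_{i\le k}\theta_i+\frac{m-2-k}4.\tag{5.2}$$

Minimizing over $\alpha$ gives $v_k''=J(\Theta_k)$, where $J(\Theta)=2\Theta/(1+2\Theta)$ is strictly increasing on $[0,\infty)$. These values are distinct, whereas the expression in (iii) does not depend on $k$. This proves (iii).

*Proof of (i).* A feasible path with $h\notin S(PL_d)$ has infinite cost, so let $h=\alpha e_\xi$. Suppose that $\alpha>0$ and that the path omits $a_i$, with $i\le k$. Then $\eta_i(t)/\xi(t)^{a_i}$ tends to $0$ or $\pm\infty$. The corresponding value of $F_i$ tends to $1/4$ or $+\infty$. So the cost is at least $(\alpha-1)^2+2\alpha^2(\Theta_k+\varepsilon_0)$, and this bound also holds for $\alpha=0$. Hence the cost is at least $J(\Theta_k+\varepsilon_0)$.

*Proof of (ii).* A multiplier (3.2) has the form $\lambda(t)=-e_s+\sum_{j>k}\mu_j(t)e_{\eta_j}$. If it omits $2-a_j$, then $\mu_j(t)/t^{2-a_j}$ tends to $0$ or $\pm\infty$.

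For $\alpha>0$, test the definition of $\kappa$ on the points $y\in K$ with

$$\xi=\alpha t,\qquad\eta_i=\tau_i\xi^{a_i}\ (i\le k),\qquad\eta_j=\tau\xi^{a_j},$$

the other $\eta_i$ zero, and $s$ minimal. At these points $\langle\lambda(t),tz-y\rangle=s-\mu_j(t)\eta_j$. If the limit above is infinite, a suitable sign of $\tau$ gives $\kappa=-\infty$. If it is zero, the choice $\tau=\tau_j$ gives $\kappa\le2\alpha^2(\Theta_k-\varepsilon_0)$. For $\alpha=0$ the same bound follows by taking $y=0$.

The restricted dual value is therefore at most $J(\Theta_k-\varepsilon_0)$. Let $\varepsilon$ be the smallest of the finitely many gaps obtained. ∎

The next result shows that attainment does cost a factor of two, and that tameness is the exact limit among o-minimal structures.

**Theorem 5.2.** *(i) For all $n\ge2$ and $m\ge3$ there is a problem with semialgebraic $K$, satisfying $(CQ)$ and the assumptions of Theorem 4.2, with $v''$ finite, for which every $O(t^2)$-optimal path (3.1) has at least $\nu$ fractional powers and every $o(t^2)$-optimal one has at least $2\nu$.*

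*(ii) Every o-minimal expansion of the real field that is not polynomially bounded defines a compact convex set $K\subset\mathbb R^3$ for which Theorem 4.2 fails. For suitable linear data satisfying its other assumptions, $v(t)=t^2$ for small $t\ge0$, but no path (3.1) is $O(t^2)$-optimal.*

**Proof.** (i) Choose rationals $1<a_1<a_1'<\dots<a_\nu<a_\nu'<2$, and consider

$$\operatorname*{Min}_{\eta\in\mathbb R^\nu,\ s}\ s\quad\text{s.t.}\quad s\ge0,\qquad |u|^{a_i}+|u|^{a_i'}\le\eta_i\le s^{a_i/2}\quad(i=1,\dots,\nu).$$

The constraints say that $G=(u,\eta,s)$ belongs to a closed convex semialgebraic subset of $\mathbb R^{\nu+2}$. Slater's condition holds at $u=0$, and $-e_s$ is a multiplier at $x_0=0$. We have $v(t)=t^2+o(t^2)$, and the optimal solutions are $O(t)$.

Along an $O(t^2)$-optimal path, $\eta_i(t)$ has exact order $t^{a_i}$. So each $a_i$ occurs. Along an $o(t^2)$-optimal path,

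$$t^{a_i'}\le\eta_i(t)-t^{a_i}=o(t^{a_i}),$$

so a further exponent occurs in each of the disjoint intervals $(a_i,a_i']$.

For larger $n$, add free variables with a positive definite quadratic cost. For larger $m$, multiply $K$ by a Euclidean space and append zero components to $G$.

(ii) By Miller's dichotomy [12], such a structure defines the exponential function. Let $\varphi(t)=t^{3/2}\log(1/t)$, with $\varphi(0)=0$. For small $\delta>0$, $\varphi$ is increasing and convex on $[0,\delta]$, and $s\mapsto\varphi(\sqrt s)$ is concave on $[0,\delta^2]$. Hence

$$K=\{(\xi,\eta,s):\ |\xi|\le\delta,\ 0\le s\le\delta^2,\ \varphi(|\xi|)\le\eta\le\varphi(\sqrt s)\}$$

is compact, convex and definable.

Minimize $s$ subject to $(u,\eta,s)\in K$. Slater's condition holds, $-e_s$ is a multiplier, and the solution for $u=t$ is $(\varphi(t),t^2)$. Along any $O(t^2)$-optimal trajectory, $\eta(t)$ has exact order $t^{3/2}\log(1/t)$. This is incompatible with (3.1). ∎

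REMARK. Convexity is also essential for the bounds. The semialgebraic constraint $\eta=\sum_{j=1}^N|u|^{a_j}$, with distinct rational $a_j\in(1,2)$, forces $N$ fractional powers in a fixed dimension.

## 6 When parabolas suffice

We return to an arbitrary closed convex set $K$. Say that $K$ has *property $(R)$* at $y_0$ in the direction $z\in T_K(y_0)$ if

$$T^2\ne\emptyset\quad\text{and}\quad\kappa(z;\lambda)=-\sigma(\lambda,T^2)\quad\text{for all }\lambda\in N=N_K(y_0)\cap z^\perp.$$

This is a directional form of the conjunction of parabolic derivability and parabolic regularity used in [13]. By (3.3), the equality means that every sequence (2.5) satisfies

$$\limsup_j\langle\lambda,w_j\rangle\le\sigma(\lambda,T^2)\qquad(\lambda\in N).\tag{6.1}$$

Part (i) below is a reformulation in the spirit of [13]. Parts (ii) and (iii) decide when the hypothesis of [3] can be weakened.

**Theorem 6.1.** *(i) Property $(R)$ holds at $(y_0,z)$ if and only if $V(h)=\overline V_0(h)<\infty$ for all $C^2$ data with $G(x_0,0)=y_0$, $(DCQ)$ and $\Lambda\neq\emptyset$, and all $h\in S(PL_d)$ with $Mh+b=z$.*

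*(ii) Second order regularity at $(y_0,z)$ implies $(R)$. The converse holds if $m\le3$.*

*(iii) For every $m\ge4$ there is a closed convex semialgebraic set in $\mathbb R^m$ that has property $(R)$ at $0$ in every tangent direction, but is not second order regular at $0$.*

**Proof.** (i) Under $(R)$, formula (2.6) says that $\underline V_0(h)=\overline V_0(h)\in\mathbb R$, and Proposition 3.1 applies. Conversely, take $G(x,u)=x$, $f(x,u)=-\langle\lambda,x\rangle$ with $\lambda\in N$, and $h=z$. Then $V(h)=\kappa(z;\lambda)$ and $\overline V_0(h)=-\sigma(\lambda,T^2)$.

(ii) Sequences (2.5) exist, so second order regularity implies $T^2\ne\emptyset$ and (6.1). For the converse, the case $z=0$ is immediate, since $w_j\in T_K(y_0)=T^2$.

Let $z\ne0$ and $m\le3$. The cone $N$ lies in a plane, so it is polyhedral. By (2.4), the closed convex function $\sigma(\cdot,T^2)$ has domain $N$. It is therefore continuous on the polytope $P=N\cap[-1,1]^m$ [15, Theorem 10.2].

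Given $\varepsilon>0$, triangulate $P$ so finely that this function oscillates by at most $\varepsilon$ on each simplex. If $Z$ is the finite set of vertices, then

$$\operatorname{dist}(w_j,T^2)\le\max_{\lambda\in P}\{\langle\lambda,w_j\rangle-\sigma(\lambda,T^2)\}\le\varepsilon+\max_{\lambda\in Z}\{\langle\lambda,w_j\rangle-\sigma(\lambda,T^2)\}.$$

By (6.1), the upper limit is at most $\varepsilon$.

(iii) It suffices to treat $m=4$ and take products with $\mathbb R^{m-4}$. Identify $\mathbb R^3$ with the polynomials $P(\theta)$ of degree at most 2, and let $C$ be the cone of those that are nonnegative on $[0,1]$. Define

$$K=\big\{(s,P):\ P(0)\ge s^2,\ \ P(\theta)\ge2\tau s-\tau^2\ \text{ whenever }0<\theta\le1,\ |\tau|\le\theta^3\big\}.$$

This set is closed, convex and semialgebraic, and

$$\{(s,P):P-s^2\in C\}\subset K\subset\mathbb R\times C.$$

Hence $T_K(0)=\mathbb R\times C$. Also $(0,2\alpha^2)\in T_K^2(0,z)$ for each tangent vector $z=(\alpha,P)$.

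Every $\lambda\in N_K(0)\cap z^\perp$ acts as $(s,P)\mapsto-\sum_i\mu_iP(\theta_i)$, a finite sum with $\mu_i\ge0$ and $\theta_i\in[0,1]$. If $(s,P)\in K$ and $|s|$ is small, then $P(\theta_i)\ge s^2$ for all $i$, as we see by taking $\tau=s$ when $\theta_i>0$. Therefore

$$\kappa(z;\lambda)\ge2\alpha^2\sum_i\mu_i=-\langle\lambda,(0,2\alpha^2)\rangle\ge-\sigma(\lambda,T^2).$$

With (3.3), this proves $(R)$.

Now take $z=(1,0)$. The same argument shows that every $(s,P)\in T_K^2(0,z)$ satisfies $P\ge2$ on $[0,1]$. For small $t>0$, put

$$\theta_t=(t/32)^{1/3},\qquad P_t(\theta)=t^2\big[(\theta/\theta_t-1)^2+\tfrac12\big].$$

For $\theta=0$ and for $\theta\ge2\theta_t$, we have $P_t(\theta)\ge t^2$. For $\theta\le2\theta_t$, we have $P_t(\theta)\ge t^2/2\ge2\theta^3t$. Thus $(t,P_t)\in K$.

The vectors $w_t=(0,2t^{-2}P_t)$ satisfy $tw_t=O(t^{1/3})$, so they give sequences (2.5). Their polynomial component equals 1 at $\theta_t$. Hence $\operatorname{dist}(w_t,T^2_K(0,z))\ge1/\sqrt3$. ∎

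## 7 Applications and examples

### 7.1 Second order optimality conditions

Take $d=0$. Then $S(PL_0)$ is the critical cone and $S(DL_0)=\Lambda$.

**Corollary 7.1.** *Suppose that $K$ is tame, that $(CQ)$ holds, that $\Lambda\ne\emptyset$ and that $c\ne0$. Quadratic growth holds at $x_0$ if and only if, for every nonzero critical direction $h$, some multiplier (3.2) with at most $m-\operatorname{rank}M$ fractional powers satisfies*

$$p+\langle\lambda,q\rangle+\kappa(Mh;\lambda(\cdot))>0.$$

**Proof.** Quadratic growth implies $V(h)>0$ for every nonzero critical $h$. If it fails, there are feasible points $x_j\to x_0$, $x_j\ne x_0$, with $f(x_j,0)\le f(x_0,0)+o(|x_j-x_0|^2)$. An accumulation point $h$ of $(x_j-x_0)/|x_j-x_0|$ is critical and has $V(h)\le0$. Apply Theorem 4.1(i). ∎

### 7.2 Hölder stable solutions and semi-infinite constraints

Suppose that $K$ is tame, that $(CQ)$ holds at an optimal point $x_0$ with $c\neq0$, and that there is an $o(t)$-optimal trajectory $x_0+O(t^{1/2})$. Theorem 4.2 then applies to the data $f(x,\tau^2d)$ and $G(x,\tau^2d)$, with $\tau=t^{1/2}$. It gives a counterpart of the expansion of the second kind in [3, Section 5], without second order regularity.

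Consider also $K=\{y\in\mathbb R^m:\phi(\omega,y)\ge0\text{ for all }\omega\in\Omega\}$, where $\Omega$ is compact and subanalytic, and $\phi$ is real analytic and concave in $y$. The intersection of $K$ with a closed ball centered at $y_0$ is tame. Passing to this intersection changes neither $(DCQ)$ nor the quantities in Section 3. So Theorems 4.1 and 4.2 apply to $K$ under their remaining assumptions, with the finite set of exponents taken for that intersection. The finite contact set and the quadratic growth required in [3, Theorem 7.1] are not needed for these expansions.

### 7.3 Metric projections

For $k=m-2$, the problem in Theorem 5.1 is the projection of $-e_s+ue_\xi$ onto $K$. By (5.2) and Theorem 4.2,

$$P_K'(-e_s;e_\xi)=\frac{1}{1+2\sum_i\theta_i}\,e_\xi.$$

By (5.1), $-\sigma(-e_s,T_K^2(0,\alpha e_\xi))=(m-2)\alpha^2/2$. The auxiliary problem (7.11) of [3] therefore has the unique solution $(2/m)e_\xi$, which is strictly shorter than the true derivative. So the regularity hypothesis of [3, Theorem 7.2] cannot be replaced by semialgebraicity together with nonemptiness of the second order tangent sets. In this example the correct curvature is recovered only when all $m-2$ fractional powers are used.

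## References

[1] M. Benko and P. Mehlitz, *Why second-order sufficient conditions are, in a way, easy — or — revisiting calculus for second subderivatives*, J. Convex Anal. 30 (2023).

[2] J.F. Bonnans and R. Cominetti, *Perturbed optimization in Banach spaces I: a general theory based on a weak directional constraint qualification*, SIAM J. Control Optim. 34 (1996), pp. 1151–1171.

[3] J.F. Bonnans, R. Cominetti and A. Shapiro, *Sensitivity analysis of optimization problems under second order regular constraints*, INRIA Research Report 2989 (1996).

[4] J.F. Bonnans and A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[5] R. Cominetti, *Metric regularity, tangent sets and second order optimality conditions*, Appl. Math. Optim. 21 (1990), pp. 265–287.

[6] L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. 84 (1996), pp. 497–540.

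[7] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim. 26 (2016), pp. 513–534.

[8] A.D. Ioffe, *Variational analysis of a composite function: a formula for the lower second order epi-derivative*, J. Math. Anal. Appl. 160 (1991), pp. 379–405.

[9] S. Karlin and W.J. Studden, *Tchebycheff Systems: With Applications in Analysis and Statistics*, Interscience, New York, 1966.

[10] C.T. Le, *Real radical branch recovery for second order semialgebraic optimization*, arXiv:2606.06849 (2026).

[11] B.F. Lourenço, M. Muramatsu and T. Tsuchiya, *A structural geometrical analysis of weakly infeasible SDPs*, J. Oper. Res. Soc. Japan 59 (2016), pp. 241–257.

[12] C. Miller, *Exponentiation is hard to avoid*, Proc. Amer. Math. Soc. 122 (1994), pp. 257–259.

[13] A. Mohammadi, B.S. Mordukhovich and M.E. Sarabi, *Parabolic regularity in geometric variational analysis*, Trans. Amer. Math. Soc. 374 (2021), pp. 1711–1763.

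[14] J.-P. Penot, *Optimality conditions in mathematical programming and composite optimization*, Math. Programming 67 (1994), pp. 225–245.

[15] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

[16] R.T. Rockafellar and R.J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.
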